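\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\lL}{\vect{L}}
\newcommand{\rR}{\vect{R}}
\newcommand{\HH}{\vect{H}}
\newcommand{\II}{\vect{I}}
\newcommand{\PPi}{\vect{\Pi}}
\newcommand{\PPhi}{\vect{\Phi}}
\newcommand{\dM}{\mathsf{d}^{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{\LARGE\bf A Short Proof of the Robustness of a Dynamic Average
Consensus Algorithm to a Fixed Communication Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two convergence
theorems of Moradian and Kia for dynamic average consensus with a fixed
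common delay over strongly connected and weight-balanced (SCWB) digraphs.
The disagreement among the inputs is assumed to change at a bounded rate.
In continuous time, the analysis reduces to Cauchy's estimate for one
generating function. For all delays below the critical one, we obtain the
tracking bound with every rate below the Lambert $W$ rate. The estimate
holds at that rate itself exactly when the dominant Laplacian eigenvalues
are semisimple and not critically damped. In discrete time, one
trigonometric identity proves stability, and hence the tracking bound, for
delays strictly below the threshold, with input increments measured per
unit time. These qualifications are absent from the original statements.
Two-agent examples show that they cannot be dropped.
\end{abstract}

\section{Introduction}
Dynamic average consensus asks a group of agents, each measuring its own
time-varying signal, to follow the mean of all the signals using only
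messages from neighbors. It is a building block of sensor fusion,
distributed estimation and multi-robot coordination~\cite{tutorial}.
Messages take time to arrive, and a long delay destabilizes the feedback
that produces agreement. Moradian and Kia~\cite{MK} studied the algorithm
of~\cite{SOM} under a fixed delay on strongly connected and weight-balanced
(SCWB) digraphs. Their two main theorems give a delay range, a tracking
bound and a convergence rate, in continuous and in discrete time. Our aim is
to prove these theorems from first principles.

For static inputs on undirected graphs, the critical delay was found
in~\cite{OM} by the Nyquist criterion. The proofs in~\cite{MK} draw on the
stability criteria of~\cite{Bus} and~\cite{Lev}, an expansion of the
solution over all branches of the matrix Lambert $W$ function~\cite{YNU},
and the decay estimate of~\cite{DNU}. The later paper~\cite{MK2}, on
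undirected graphs, also uses the expansion. The shortest route through the
literature that we know avoids it, but needs three other results. The first
is a stability criterion, usually proved by following roots across the
imaginary axis (see~\cite{Nish}). The second is the theorem of~\cite{SM}
that the principal Lambert branch gives the rightmost root. The third is
the passage from roots to decay, by inverting a Laplace transform and
shifting an unbounded contour~\cite[Ch.~1]{HVL}.

In this paper, we use none of these results. We sample the fundamental
solution of $\dot{\vect{p}}(t)=\HH\vect{p}(t-\tau)$ at multiples of $\tau$.
By Taylor's formula, the samples are the coefficients of
$(\II-\zeta\ee^{\zeta\tau\HH})^{-1}$. A few lines of trigonometry locate the
nearest pole of this function, which gives both the delay range and the
rate. Cauchy's estimate on a circle then gives the decay. No root
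continuation, Laplace inversion or expansion in modes is needed. In
discrete time, a similar trigonometric argument replaces the stability
region of~\cite{Lev}. The original statements need some corrections, which
we list in Section~\ref{sec:problem}.

Several of our ingredients have precedents. Generating functions were
applied to the method of steps in~\cite{FBS}. The matrix
$\II-\zeta\ee^{\zeta\tau\HH}$ is the characteristic matrix that arises when
the equation is regarded as $\tau$-periodic (see \cite[Ch.~8]{HVL}
and~\cite[Example~1]{MF}), and its scalar form is familiar from the M/D/1
queue. Bounding the modulus of an unstable root and then its phase is a
folklore argument; the real case is written out in~\cite{Wang}. The
conclusions of Lemmas~\ref{lem:root} and~\ref{lem:droot} are known
from~\cite{Bus,SM} and~\cite{Lev}. The error coordinates and the state
augmentation are those of~\cite{MK}, and the Appendix is standard Lyapunov
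theory. Our contribution is the short complete proof, together with the
exact condition under which the stated rate is attained.

\emph{Notations}: We write $\|\cdot\|$ for the Euclidean and induced norms,
$\|\cdot\|_\infty$ for the essential supremum of the Euclidean norm over
nonnegative times, and $\arg$ for the principal argument. With $\vect{1}$
the vector of $N\geq2$ ones, $\PPi=\II-\frac1N\vect{1}\vect{1}^\top$. The
columns of $\rR\in\mathbb{R}^{N\times(N-1)}$ form an orthonormal basis of
$\vect{1}^\perp$, so $\rR\rR^\top=\PPi$. An eigenvalue is \emph{semisimple}
if all its Jordan blocks have size one.

The solutions of $w\ee^w=z\neq0$ are the branches $W_k(z)$ of the Lambert
function. We need only the definition of the principal
branch~\cite[Sec.~4]{Cor}: $W_0(z)$ lies on the curve
$$-\eta\cot\eta+\ii\eta=-\frac{\eta}{\sin\eta}\,\ee^{-\ii\eta},
\qquad|\eta|<\pi,$$
or on the side of it that contains $0$, and the other branches lie on the
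curve or on its other side. Thus, if $\xi=-W_k(z)$ and
$\alpha=|\arg\xi|<\pi/2$, then
\begin{equation}\label{eq:branch}
|\xi|\leq\frac{\alpha}{\sin\alpha}\ \text{ if }k=0,\qquad
|\xi|\geq\frac{\alpha}{\sin\alpha}\ \text{ if }k\neq0,
\end{equation}
where the quotient is $1$ at $\alpha=0$.

A digraph $\GG$ with weights $\mathsf{a}_{ij}\geq0$ has Laplacian
$(\lL\vect{v})_i=\sum_j\mathsf{a}_{ij}(v_i-v_j)$ and maximum degree
$\dM=\max_i\sum_j\mathsf{a}_{ij}$. It is weight-balanced if
$\vect{1}^\top\lL=\vect{0}$. In that case
$\re(\vect{v}^*\lL\vect{v})=\frac12\sum_{i,j}\mathsf{a}_{ij}|v_i-v_j|^2$.
Hence, for a SCWB digraph, the eigenvalues $\lambda_2,\dots,\lambda_N$ of
$\rR^\top\lL\rR$ have positive real parts. They are the nonzero eigenvalues
of $\lL$, and $|\lambda_i|\leq2\dM$ by the row-sum bound.

\section{Problem statement}\label{sec:problem}
Let $\GG$ be a SCWB digraph and $\beta>0$. Agent $i$ has an input
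$\mathsf{r}^i$ that vanishes at negative times. The continuous-time
algorithm with delay $\tau\geq0$ is
\begin{equation}\label{eq:CT}
\vect{x}=\vect{z}+\vect{r},\qquad
\dot{\vect{z}}(t)=-\beta\lL\vect{x}(t-\tau),
\end{equation}
where $\vect{r}$ is locally absolutely continuous on $[0,\infty)$. The
discrete-time algorithm with stepsize $\delta>0$ and integer delay $d\geq0$
is
\begin{equation}\label{eq:DT}
\vect{x}=\vect{z}+\vect{r},\qquad
\vect{z}(k+1)=\vect{z}(k)-\delta\beta\lL\vect{x}(k-d).
\end{equation}
In both, $\vect{1}^\top\vect{z}(0)=0$ and $\vect{z}$ vanishes at negative
times. The tracking error of agent $i$ is
$e_x^i=x^i-\frac1N\sum_j\mathsf{r}^j$, and
$\Delta\vect{r}(k)=\vect{r}(k+1)-\vect{r}(k)$.

The delay thresholds of~\cite{MK} are, with minima over $2\leq i\leq N$,
\begin{align}
\bar\tau&=\min_i\frac{\pi/2-|\arg\lambda_i|}{\beta|\lambda_i|},
\label{eq:taubar}\\
\hat d&=\min_i\frac12\Big(\frac{\pi/2-|\arg\lambda_i|}
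{\arcsin(\delta\beta|\lambda_i|/2)}-1\Big),\label{eq:dhat}
\end{align}
the latter for $\delta\beta\dM<1$. The continuous-time rate is
\begin{equation}\label{eq:rho}
\rho_\tau=\min_i\sigma_i,\qquad
\sigma_i=-\frac1\tau\re W_0(-\beta\tau\lambda_i),
\end{equation}
with the limiting value $\sigma_i=\beta\re\lambda_i$ at $\tau=0$. We call
$\lambda_i$ \emph{dominant} if $\sigma_i=\rho_\tau$.

Our objective is to prove Theorems~3.1 and~3.2 of~\cite{MK}. The first
bounds the ultimate error of~\eqref{eq:CT} by $\gamma\kappa_\tau/\rho_\tau$,
with rate $\rho_\tau$, when $\tau<\bar\tau$ and
$\|\PPi\dot{\vect{r}}\|_\infty=\gamma$. The second bounds the ultimate
error of~\eqref{eq:DT} by $\gamma\delta\kappa/(1-\omega)$, where
$(\omega,\kappa)$ comes from the matrix inequalities~\eqref{eq:LMI} below.
We read their limits as upper limits, and boundedness as boundedness of the
error (so $\vect{x}$ is bounded whenever the average input is). We have
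also restored the minus sign missing from~\cite[(19a)]{MK}. Three further
points require correction.
\begin{enumerate}
\item The gain $\kappa_\tau$ is taken in~\cite{MK} from~\cite{DNU}, as a
constant in an exponential estimate with rate $\rho_\tau$. We use the least
such constant for the fundamental solution, so our bound implies the bound
for any other. In degenerate cases no such constant exists. We identify
these cases and prove a tracking bound for them too.
\item The range printed in~\cite[(28)]{MK} amounts to $d\leq\hat d$. It must
be $d<\hat d$, as in the proof given there.
\item The factor $\delta$ in the discrete-time bound requires $\gamma$ to
bound $\PPi\Delta\vect{r}/\delta$, rather than $\PPi\Delta\vect{r}$.
\end{enumerate}
Section~\ref{sec:examples} gives a counterexample for each point.

\section{Convergence analysis under a fixed delay}
For either algorithm, weight balance gives $\vect{1}^\top\vect{z}\equiv0$,
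so the error vector is $\PPi\vect{x}$. Put
$$\vect{p}=\rR^\top\vect{x},\qquad \HH=-\beta\rR^\top\lL\rR.$$
Then $|e_x^i|\leq\|\PPi\vect{x}\|=\|\vect{p}\|$, and $\vect{p}$ vanishes at
negative times. Since $\lL=\lL\rR\rR^\top$, the two algorithms give
\begin{align}
\dot{\vect{p}}(t)&=\HH\vect{p}(t-\tau)+\rR^\top\dot{\vect{r}}(t),
\label{eq:pC}\\
\vect{p}(k+1)&=\vect{p}(k)+\delta\HH\vect{p}(k-d)
+\rR^\top\Delta\vect{r}(k).\label{eq:pD}
\end{align}

\subsection{Continuous-time case}
We begin with the scalar inequality behind both $\bar\tau$ and $\rho_\tau$.

\begin{lem}[Location of the roots]\label{lem:root}
Let $b\neq0$ satisfy $|b|+|\arg b|<\pi/2$, and let $\xi_0=-W_0(-b)$. Then
every solution of $\xi=b\,\ee^{\xi}$ satisfies $\re\xi\geq\re\xi_0>0$.
\end{lem}
\begin{IEEEproof}
The solutions are the numbers $-W_k(-b)$, and each satisfies
$|\xi|=|b|\ee^{\re\xi}$. If $\re\xi\leq0$, then
$|\im\xi|\leq|\xi|\leq|b|$, and so
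$$\re\xi=|b|\,\ee^{\re\xi}\cos(\arg b+\im\xi)>0,$$
a contradiction. Thus all solutions have positive real part.

Let $\xi\neq\xi_0$ be a solution, and put $\alpha=|\arg\xi|$,
$\alpha_0=|\arg\xi_0|$. On $[0,\pi/2)$, the function $\alpha/\sin\alpha$
increases and $\alpha\cot\alpha$ decreases. If $\alpha\geq\alpha_0$,
then~\eqref{eq:branch} gives $|\xi|\geq|\xi_0|$, which is equivalent to
$\re\xi\geq\re\xi_0$. If $\alpha<\alpha_0$, it gives
$\re\xi\geq\alpha\cot\alpha\geq\alpha_0\cot\alpha_0\geq\re\xi_0$.
\end{IEEEproof}

Define the fundamental solution by $\PPhi(t)=\vect{0}$ for $t<0$ and
$\PPhi(t)=\II+\HH\int_0^t\PPhi(s-\tau)\,\dd s$ for $t\geq0$. Let
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\sup_{t\geq0}\ee^{\rho t}\|\PPhi(t)\|.
\end{equation}
For $\tau=0$ we have $\PPhi(t)=\ee^{t\HH}$, and the next two lemmas can be
read off the Jordan form. We therefore take $\tau>0$ in their proofs.

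\begin{lem}[Decay of the fundamental solution]\label{lem:decay}
Let $\tau\in[0,\bar\tau)$. Then $\rho_\tau>0$, and $\kappa(\rho)<\infty$ for
every $\rho\in(0,\rho_\tau)$.
\end{lem}
\begin{IEEEproof}
Put $\PPhi_n=\PPhi(n\tau)$. On $(n\tau,(n+1)\tau)$ we have
$\PPhi^{(j)}(t)=\HH^j\PPhi(t-j\tau)$, which vanishes for $j>n$. As $\PPhi$
is continuous on $[0,\infty)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\PPhi(n\tau+\theta)=\sum_{j=0}^n\frac{(\theta\HH)^j}{j!}\,\PPhi_{n-j},
\qquad0\leq\theta\leq\tau.
\end{equation}
At $\theta=\tau$ this is a recurrence for $\PPhi_{n+1}$, with $\PPhi_0=\II$.
The Taylor coefficients of
$$\vect{G}(\zeta)=\big(\II-\zeta\ee^{\zeta\tau\HH}\big)^{-1}$$
obey the same recurrence, because
$\vect{G}=\II+\zeta\ee^{\zeta\tau\HH}\vect{G}$. Hence
$\vect{G}(\zeta)=\sum_{n\geq0}\PPhi_n\zeta^n$ near $0$.

Let $b_i=\beta\tau\lambda_i$. The poles of the meromorphic function
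$\vect{G}$ are the zeros of the functions
$f_i(\zeta)=1-\zeta\ee^{-b_i\zeta}$. Substituting $\xi=b_i\zeta$ shows that
these are the points $\zeta=\ee^\xi$ with $\xi=b_i\ee^\xi$. The condition
$\tau<\bar\tau$ says that $|b_i|+|\arg b_i|<\pi/2$ for all $i$. By
Lemma~\ref{lem:root}, the least modulus of a zero of $f_i$ is
$\ee^{\sigma_i\tau}>1$. So $\rho_\tau>0$, and $\vect{G}$ is holomorphic for
$|\zeta|<\ee^{\rho_\tau\tau}$.

For $0<\rho<\rho_\tau$, Cauchy's estimate gives
\begin{equation}\label{eq:grid}
\|\PPhi_n\|\leq M\ee^{-\rho\tau n},\qquad n\geq0,
\end{equation}
with $M=\max_{|\zeta|=\ee^{\rho\tau}}\|\vect{G}(\zeta)\|$.
Inserting~\eqref{eq:grid} into~\eqref{eq:taylor}, we get
\begin{equation}\label{eq:fill}
\kappa(\rho)\leq M\exp\big(\rho\tau+\tau\|\HH\|\ee^{\rho\tau}\big).
\end{equation}
\end{IEEEproof}

The same function decides what happens at $\rho=\rho_\tau$.

\begin{lem}[Decay at the limiting rate]\label{lem:end}
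Let $\tau\in[0,\bar\tau)$. Then $\kappa(\rho_\tau)<\infty$ if and only if
\begin{equation}\label{eq:S}
\text{every dominant $\lambda_i$ is semisimple and has }
\beta\tau\lambda_i\neq\tfrac1{\ee}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $q=\ee^{\rho_\tau\tau}$. If the finitely many poles $\zeta_l$ of
$\vect{G}$ on $|\zeta|=q$ are simple, then $\vect{G}$ is a sum of terms
$\vect{C}_l/(1-\zeta/\zeta_l)$ and a function holomorphic on a larger disc.
So~\eqref{eq:grid} holds with $\rho=\rho_\tau$ and some $M$,
and~\eqref{eq:fill} follows as before. Conversely, $\kappa(\rho_\tau)<\infty$
gives $\|\vect{G}(\zeta)\|\leq\kappa(\rho_\tau)/(1-|\zeta|/q)$ for
$|\zeta|<q$, so these poles are simple.

In a Jordan basis of $-\tau\HH$, a block of $\vect{G}$ belonging to $b_i$
has $1/f_i$ on its diagonal. It has a pole on $|\zeta|=q$ exactly when
$\lambda_i$ is dominant. If its size exceeds one, its superdiagonal entries
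are $\partial(1/f_i)/\partial b_i=-\zeta^2\ee^{-b_i\zeta}/f_i^2$, so that
pole is not simple. Finally, $f_i'(\zeta)=(b_i\zeta-1)\ee^{-b_i\zeta}$.
Hence $f_i$ has a multiple zero exactly when $b_i=1/\ee$. That zero is
$\zeta=\ee=\ee^{\sigma_i\tau}$, since $W_0(-1/\ee)=-1$. So the poles on
$|\zeta|=q$ are simple exactly when~\eqref{eq:S} holds.
\end{IEEEproof}

We can now state and prove the first main theorem.

\begin{thm}[Tracking by~\eqref{eq:CT} under delay]\label{thm:CT}
Let $\GG$ be a SCWB digraph, $\beta>0$, $\tau\in[0,\bar\tau)$ and
$\|\PPi\dot{\vect{r}}\|_\infty=\gamma<\infty$. Then $\rho_\tau>0$ and
$g_\tau:=\int_0^\infty\|\PPhi(s)\|\,\dd s<\infty$. For every
$\rho\in(0,\rho_\tau)$, and also for $\rho=\rho_\tau$ if~\eqref{eq:S} holds,
$\kappa(\rho)$ is finite, $g_\tau\leq\kappa(\rho)/\rho$, and
\begin{equation}\label{eq:mainC}
|e_x^i(t)|\leq\kappa(\rho)\,\ee^{-\rho t}\|\PPi\vect{x}(0)\|+\gamma g_\tau
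\end{equation}
for all $i$ and $t\geq0$. In particular, the error is bounded, and
\begin{equation}\label{eq:ultC}
\limsup_{t\to\infty}|e_x^i(t)|\leq\gamma g_\tau
\leq\frac{\gamma\kappa_\tau}{\rho_\tau}
\end{equation}
for every constant $\kappa_\tau$ such that
$\|\PPhi(t)\|\leq\kappa_\tau\ee^{-\rho_\tau t}$ for all $t\geq0$. Such a
constant exists if and only if~\eqref{eq:S} holds.
\end{thm}
\begin{IEEEproof}
We have
$$\vect{p}(t)=\PPhi(t)\vect{p}(0)
+\int_0^t\PPhi(t-s)\rR^\top\dot{\vect{r}}(s)\,\dd s.$$
Indeed, by Fubini's theorem the right side satisfies the integrated form
of~\eqref{eq:pC}, whose solution is unique by integration over successive
intervals of length $\tau$ (or by ODE uniqueness if $\tau=0$). Since
$\|\rR^\top\dot{\vect{r}}\|=\|\PPi\dot{\vect{r}}\|$, it follows that
$$|e_x^i(t)|\leq\|\vect{p}(t)\|
\leq\|\PPhi(t)\|\,\|\PPi\vect{x}(0)\|+\gamma g_\tau.$$
Now use $\|\PPhi(t)\|\leq\kappa(\rho)\ee^{-\rho t}$, its integral over
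$[0,\infty)$, and Lemmas~\ref{lem:decay} and~\ref{lem:end}.
\end{IEEEproof}

The radius $\gamma g_\tau$ does not depend on $\rho$. So, even
when~\eqref{eq:S} fails, the error approaches this neighborhood with decay
exponent at least $\rho_\tau$. For static inputs the radius is zero. A
nonzero history acts in~\eqref{eq:pC} as an extra input supported on
$[0,\tau]$, so the proof also gives internal exponential stability.

The critically damped case $\beta\tau\lambda_i=1/\ee$ rarely
violates~\eqref{eq:S}. By~\eqref{eq:branch}, the root in
Lemma~\ref{lem:root} satisfies $\re\xi_0\leq\alpha_0\cot\alpha_0\leq1$, and
$\re\xi_0=1$ only for $b=1/\ee$. Hence an eigenvalue with
$\beta\tau\lambda_i=1/\ee$ is dominant only if all the $\lambda_j$ coincide.
For diagonalizable $\lL$, and in particular for undirected graphs,
\eqref{eq:S} therefore fails only for the complete graph with equal weights,
at the single delay $1/(\ee\beta\lambda_2)$.

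\subsection{Discrete-time case}
The counterpart of Lemma~\ref{lem:root} is the following.

\begin{lem}[Location of the discrete-time roots]\label{lem:droot}
Let $d\geq0$ be an integer, and let $0<|a|\leq2$ and
$|\arg a|+(2d+1)\arcsin(|a|/2)<\pi/2$. Then every root of
$\mu^d(\mu-1)=-a$ satisfies $|\mu|<1$.
\end{lem}
\begin{IEEEproof}
Suppose that $\mu=s\,\ee^{2\ii\phi}$ is a root with $s\geq1$ and
$|\phi|\leq\pi/2$. Multiplying $\mu-1=-a\mu^{-d}$ by $\ee^{-\ii\phi}$ gives
$$(s-1)\cos\phi+\ii(s+1)\sin\phi=-a\,s^{-d}\,\ee^{-\ii(2d+1)\phi}.$$
The imaginary parts show that $2|\sin\phi|\leq|a|$, so
$|\arg a-(2d+1)\phi|<\pi/2$. The right side then has negative real part,
and the left side does not.
\end{IEEEproof}

Let $\vect{A}$ be the matrix of the map
$$(\vect{v}_0,\dots,\vect{v}_d)\mapsto
(\vect{v}_1,\dots,\vect{v}_d,\vect{v}_d+\delta\HH\vect{v}_0),$$
where $\vect{v}_j\in\mathbb{R}^{N-1}$. This is the augmented matrix
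of~\cite{MK}; for $d=0$ it is $\II+\delta\HH$. The constants in~\cite{MK}
are obtained by minimizing $\omega^2$ over $0<\omega<1$, $\kappa>1$ and
symmetric $\vect{Q}$, subject to
\begin{equation}\label{eq:LMI}
\tfrac1\kappa\II\leq\vect{Q}\leq\II,\qquad
\vect{A}^\top\vect{Q}\vect{A}-\vect{Q}\leq-(1-\omega^2)\II.
\end{equation}

\begin{thm}[Tracking by~\eqref{eq:DT} under delay]\label{thm:DT}
Let $\GG$ be a SCWB digraph, $\beta>0$, $0<\delta<(\beta\dM)^{-1}$,
$0\leq d<\hat d$ and $\|\PPi\Delta\vect{r}\|_\infty\leq\delta\gamma<\infty$.
Then~\eqref{eq:LMI} is feasible. For every feasible
$(\omega,\kappa,\vect{Q})$, and in particular for every minimizer,
\begin{equation}\label{eq:mainD}
|e_x^i(k)|\leq\sqrt\kappa\,\omega^k\|\PPi\vect{x}(0)\|
+\frac{\gamma\delta\sqrt\kappa}{1-\omega}
\end{equation}
for all $i$ and $k\geq0$. Hence the error is bounded, and
$\limsup_{k\to\infty}|e_x^i(k)|\leq\gamma\delta\kappa/(1-\omega)$.
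\end{thm}
\begin{IEEEproof}
An eigenvector of $\vect{A}$ with eigenvalue $\mu$ has the form
$(\vect{v},\mu\vect{v},\dots,\mu^d\vect{v})$, where $\vect{v}\neq\vect{0}$
and $\delta\HH\vect{v}=\mu^d(\mu-1)\vect{v}$. So
$\mu^d(\mu-1)=-\delta\beta\lambda_i$ for some $i$. We have
$\delta\beta|\lambda_i|<2$, and $d<\hat d$ gives the remaining hypothesis of
Lemma~\ref{lem:droot} for $a=\delta\beta\lambda_i$. Thus $|\mu|<1$. By the
lemma in the Appendix, \eqref{eq:LMI} is feasible and
$\|\vect{A}^k\|\leq\sqrt\kappa\,\omega^k$ for every feasible triple.

By~\eqref{eq:pD}, $\vect{y}(k)=(\vect{p}(k-d),\dots,\vect{p}(k))$ satisfies
$\vect{y}(k+1)=\vect{A}\vect{y}(k)+\vect{u}(k)$, with
$\|\vect{u}(k)\|\leq\delta\gamma$ and
$\|\vect{y}(0)\|=\|\PPi\vect{x}(0)\|$. Therefore
$$|e_x^i(k)|\leq\|\vect{y}(k)\|\leq\|\vect{A}^k\|\,\|\PPi\vect{x}(0)\|
+\delta\gamma\sum_{j=0}^{k-1}\|\vect{A}^j\|,$$
which gives~\eqref{eq:mainD}. The last claim follows from
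$\sqrt\kappa\leq\kappa$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
We justify the three corrections of Section~\ref{sec:problem} by exact
computation. Take two agents with $\mathsf{a}_{12}=\mathsf{a}_{21}=1$ and
$\vect{z}(0)=\vect{0}$. Then $\lambda_2=2$, $\dM=1$, and $\HH=-2\beta$ is a
scalar.

\emph{Continuous-time case:} Let $\tau=1/(2\ee\beta)$, which is below
$\bar\tau=\pi/(4\beta)$. Then $\rho_\tau=1/\tau$. The only pole of
$\vect{G}(\zeta)=(1-\zeta\ee^{-\zeta/\ee})^{-1}$ in $|\zeta|\leq\ee$ is
$\zeta=\ee$, with leading term $2(1-\zeta/\ee)^{-2}$. So
$\PPhi(n\tau)\sim2n\,\ee^{-n}$. For unequal static inputs the error is a
nonzero multiple of $\PPhi(t)$, and no multiple of $\ee^{-\rho_\tau t}$
bounds it.

\emph{Discrete-time case:} Let $\delta\beta=1/2$. Then $\hat d=1$, and the
range printed in~\cite{MK} admits $d=1$. For static inputs the error obeys
$e_x^1(k+1)=e_x^1(k)-e_x^1(k-1)$. It is $e_x^1(0)$ times the periodic
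sequence $1,1,0,-1,-1,0,\dots$, so it does not tend to zero if the inputs
differ.

Next, let $\delta\beta=1/4$, $d=1<\hat d$ and
$\mathsf{r}^1(k)=-\mathsf{r}^2(k)=k$. Then
$e_x^1(k+1)=e_x^1(k)-\frac12e_x^1(k-1)+1$, so $e_x^1(k)\to2$. Let
$\delta\to0$ with $\delta\beta$ fixed. Neither this limit
nor~\eqref{eq:LMI} changes. If $\gamma$ were
$\|\PPi\Delta\vect{r}\|_\infty=\sqrt2$, however, the bound
$\gamma\delta\kappa/(1-\omega)$ would tend to zero.

\section{Conclusions}
We reproved the convergence theorems of~\cite{MK} for a fixed common delay
over SCWB digraphs, with the corrections listed in
Section~\ref{sec:problem}. The proofs (a) locate the characteristic roots by
comparing moduli and phases, (b) obtain continuous-time decay from Taylor's
formula and Cauchy's estimate, and (c) show that the Lambert $W$ rate is
attained with a finite gain exactly under~\eqref{eq:S}. The generating
function depends on all links sharing one constant delay, and we make no
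claim about unequal or time-varying delays.

\section*{Appendix: the matrix inequalities}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}[Feasibility and consequence of~\eqref{eq:LMI}]
Let the real square matrix $\vect{A}$ have spectral radius less than one.
Then~\eqref{eq:LMI} is feasible, and every feasible triple satisfies
$\|\vect{A}^k\|\leq\sqrt\kappa\,\omega^k$ for all $k\geq0$. If
$\vect{A}\neq\vect{0}$, the minimum of $\omega^2$ is attained and equals
$1-1/\|\vect{P}\|$, where $\vect{P}=\sum_{k\geq0}(\vect{A}^k)^\top\vect{A}^k$.
\end{lem}
\begin{IEEEproof}
The series converges, $\vect{P}\geq\II$, and
$\vect{A}^\top\vect{P}\vect{A}-\vect{P}=-\II$. So any $\kappa>1$ with
$\kappa\geq\|\vect{P}\|$ is feasible, with $\vect{Q}=\vect{P}/\kappa$ and
$\omega^2=1-1/\kappa$.

For any feasible triple, $\vect{Q}\leq\II$ gives
$\vect{A}^\top\vect{Q}\vect{A}\leq\omega^2\vect{Q}$. Hence
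$$\tfrac1\kappa(\vect{A}^k)^\top\vect{A}^k
\leq(\vect{A}^k)^\top\vect{Q}\vect{A}^k\leq\omega^{2k}\II,$$
which is the norm bound.

Finally, multiply the second condition in~\eqref{eq:LMI} by
$(\vect{A}^k)^\top$ on the left and $\vect{A}^k$ on the right, and sum over
$k$. This gives $(1-\omega^2)\vect{P}\leq\vect{Q}\leq\II$, so
$\omega^2\geq1-1/\|\vect{P}\|$. If $\vect{A}\neq\vect{0}$, then
$\|\vect{P}\|>1$, and the choice $\kappa=\|\vect{P}\|$ above attains this
value.
\end{IEEEproof}

\end{document}
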